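\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\G{\mathcal{G}}
\def\s{\sigma}
\def\eps{\varepsilon}
\def\rb{\bar\rho}

\title{How many moments are needed for universality\\ in the Hopfield model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In a bipartite spin glass with bounded spins, noise sharing $m$ moments with a Gaussian gives the Gaussian pressure up to $O(N^{-(m-1)/2})$. We determine what survives of this, for large $m$, in the Hopfield model with i.i.d.\ pattern entries at load $\alpha$. In the thermodynamic limit, the largest error in the free energy over all such laws and all temperatures is
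$$
\Big((1+o(1))\frac{\pi}{6m}-\frac{4\sqrt{2\pi}}{\Gamma(1/4)^2}\sqrt\alpha\Big)_+
$$
as $m\to\infty$, uniformly in $\alpha>0$. Hence finitely many moments force exact universality at all temperatures, and the number needed is asymptotic to $0.686\ldots/\sqrt\alpha$ as $\alpha\to0$. At a fixed inverse temperature $\beta>1$ it is of order $\log^2(1/\alpha)$. The lower bounds come from Gauss--Hermite quadrature.
\end{abstract}

\section*{Introduction}

The limiting pressure of the Sherrington--Kirkpatrick model does not depend on the law of the couplings, under mild moment conditions \cite{CH}. Genovese \cite{G} proved the same for bipartite models with bounded spins. If the noise has the first $m\geq2$ moments of a Gaussian, and one more finite moment, his bound on the error is $O(N^{-(m-1)/2})$. He also considered the Hopfield model, a bipartite model in which one party is Gaussian. There his argument breaks down. He expected universality to fail in part of the phase diagram, and left open the problem of finding a region where it holds.

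The Hopfield model is now much better understood. A formula for its pressure with Gaussian patterns was announced in \cite{CCM}, and the existence of the limit was proved in \cite{BD}. Ali, Boursier, Chen, Ho, Issa and Mourrat \cite{A+} proved variational formulas for Gaussian and for $\pm1$ patterns. They showed that these two pressures agree for $\beta\leq1$ and differ at small load and low temperature. Chen and Sen \cite{CS} gave a condition on a general law under which universality fails at zero temperature. None of these statements gives universality for $\beta>1$, or says what is gained by matching more moments.

We answer the last question asymptotically, with matching upper and lower bounds. No value of $m$ makes the theorem of \cite{G} true at all loads. However, for large $m$ the error vanishes exactly, at every temperature, when the load exceeds $(0.471\ldots+o(1))/m^2$, and this constant is optimal.

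The threshold comes from a competition. By aligning with a non-Gaussian pattern, the system can gain an energy equal to a quadrature error for the function $|x|$, which is of order $1/m$. In doing so it loses the spin glass energy of the other patterns, which is of order $\sqrt\alpha$. The main difficulty is to exclude partial alignment, however weak, uniformly in the temperature and in the law.

Section 1 defines the model and recalls the Gaussian formula of \cite{A+}, on which we rely. The results are in Section 2 and their proofs in Section 3. Section 4 discusses zero temperature and what remains open.

\section{The Structure of the Model}

Let $g$ be a standard Gaussian variable. For $m\geq2$, let $\M_m$ be the class of real random variables $\xi$ with $\E|\xi|^m<\infty$ and $\E\xi^k=\E g^k$ for $k=1,\dots,m$. We assume neither symmetry nor further moments. If $X_1,\dots,X_k\in\M_m$ are independent and $v\in\R^k$ is a unit vector, then $\sum v_jX_j\in\M_m$.

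Let $\Xi$ be an $N\times K$ matrix of independent copies of $\xi$, with rows $\Xi_i$. The partition function and the pressure are
$$
Z_N^\xi=2^{-N}\sum_{\s\in\{\pm1\}^N}e^{\beta|\Xi^T\s|^2/2N}=\int\prod_{i=1}^N\cosh(\Xi_i\cdot z)\,\nu(dz),\qquad A_N^\xi=\frac1N\E\log Z_N^\xi ,
$$
where $\nu$ is the centered Gaussian measure on $\R^K$ with covariance $(\beta/N)I$. Limits in $N$ are taken with $K/N\to\alpha\in(0,\infty)$.

For $\rho>0$ put $f_\rho(x)=\rho^{-1}\log\cosh(\rho x)$, and put $f_\infty(x)=|x|$. Let $\G_\rho$ be the set of nondecreasing right-continuous functions $\gamma:[0,1]\to[0,\rho]$ that equal $\rho$ near $1$. The function $\lambda(q)=\int_q^1\gamma$ is concave and at most $\rho(1-q)$. Let $\Phi_\gamma(q,x)$ solve the Parisi equation
$$
\partial_q\Phi_\gamma+\tfrac12\big(\Phi_\gamma''+\gamma\,(\Phi_\gamma')^2\big)=0,\qquad\Phi_\gamma(1,\cdot)=f_\rho ,
$$
where primes are derivatives in $x$. It is standard \cite{AC,JT1} that $\Phi_\gamma$ is even in $x$, is continuous in $\gamma\in L^1$, and satisfies $|\Phi_\gamma'|\leq1$ and $0\leq\Phi_\gamma''\leq\rho$. For $a\in[0,1)$ and $X\in\M_2$ define
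$$
Q_\rho(a,X;\gamma)=\E\Phi_\gamma(a,\sqrt aX)+\frac\alpha2\int_a^1\Big(\frac1{\lambda(q)}-\frac1{\rho(1-q)}\Big)dq+\frac\alpha{2\rho}\log(1-a),
$$
and let $Q_\rho(a,X)$ be the infimum over $\gamma\in\G_\rho$. At $a=0$ the variable $X$ plays no role, and we write $Q_\rho(\gamma)$ and $Q_\rho$. One should think of $\rho$ as $|z|$, and of $a$ as the fraction of $|z|^2$ carried by finitely many patterns. Finally, let
$$
J(\rho)=-\frac{\rho^2}{2\beta}+\frac\alpha2\Big(1+\log\frac{\rho^2}{\alpha\beta}\Big),\qquad\text{so that}\quad J(\rho)\leq-\frac{\rho^2}{2\beta}+\rho\sqrt{\frac\alpha\beta}.
$$
By \cite[Theorem 1.3 with $k=0$]{A+}, for all $\alpha,\beta>0$,
\be\label{gauss}
\lim_NA_N^g=A^g:=\sup_{\rho>0}\{J(\rho)+\rho Q_\rho\}.
\ee
The variables used there are $r=\rho/\sqrt{\alpha\beta}$ and $\zeta([0,q])=\gamma(q)/\rho$.

We study the largest possible error in the free energy:
$$
\Delta_m(\alpha,\beta)=\sup_{\xi\in\M_m}\limsup_N\frac{|A_N^\xi-A_N^g|}\beta,\qquad\Delta_m(\alpha)=\sup_{\beta>0}\Delta_m(\alpha,\beta).
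$$

\section{Results}

Let $\hat g_n$ have the law of the $n$-point Gauss--Hermite rule. It is supported on the zeros of the Hermite polynomial $H_n(x)=\E(x+ig)^n$ and belongs to $\M_{2n-1}$. Set
$$
\delta_n(\rho)=\E f_\rho(\hat g_n)-\E f_\rho(g),\qquad\mu=\E|g|=\sqrt{2/\pi}.
$$
We first record an extremal property of this law. Its first part is of the classical Markov--Krein type \cite{KS}.

\begin{lemma}\label{quad}
Let $n\geq4$ be even.
\begin{itemize}
\item[(i)] If $X\in\M_{2n-2}$ and $0<\rho\leq\infty$, then $\E f_\rho(X)-\E f_\rho(g)\leq\delta_n(\rho)$.
\item[(ii)] $0<\delta_n(\rho)\leq\min\{\delta_n(\infty),C\rho^2/n^2\}$ with $C$ absolute, and $n\delta_n(\infty)\to\mu\pi^2/24$.
\item[(iii)] For $\rho$ in a compact subset of $(0,\infty)$, the ratio of $\delta_n(\rho)$ to $n^{-1/2}e^{-\pi\sqrt n/\rho}$ lies between two positive constants.
\end{itemize}
\end{lemma}

Given $m$, we always take $n=2\lfloor(m+2)/4\rfloor$. Then $\M_m\subset\M_{2n-2}$ and $\hat g_{n+2}\in\M_m$. Let
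$$
\kappa=\frac2\pi\int_0^1\frac{dq}{(1-q^2)^{1/4}}=\frac{4\sqrt{2\pi}}{\Gamma(1/4)^2}=0.7627\ldots
$$

\begin{theorem}\label{main}
For every $\eps>0$ there is $m_0$ such that, for all $m\geq m_0$ and all $\alpha>0$,
$$
\Big((1-\eps)\frac\pi{6m}-\kappa\sqrt\alpha\Big)_+\leq\Delta_m(\alpha)\leq\Big((1+\eps)\frac\pi{6m}-\kappa\sqrt\alpha\Big)_+ .
$$
The lower bound is obtained with $\xi=\hat g_{n+2}$ and $\beta\to\infty$. In particular,
$$
\lim_{m\to\infty}m^2\sup\{\alpha:\Delta_m(\alpha)>0\}=\frac{\pi\,\Gamma(1/4)^4}{1152}=0.471\ldots
$$
\end{theorem}

At a fixed temperature the threshold is much smaller.

\begin{theorem}\label{fixed}
Fix $\beta>1$, let $\rho_\beta>0$ be the solution of $\beta\,\E\cosh^{-2}(\rho_\beta g)=1$, and put
$$
\alpha_m=\frac1m\exp\Big(-\frac{\pi\sqrt{2m}}{\rho_\beta}\Big).
$$
There are $c_\beta,C_\beta>0$ such that the following holds for all large $m$. If $\alpha\geq C_\beta\alpha_m$, then $\Delta_m(\alpha,\beta)=0$. If $0<\alpha\leq c_\beta\alpha_m$, then $\Delta_m(\alpha,\beta)\geq c_\beta\sqrt{\alpha_m}$, and this bound is obtained with $\xi=\hat g_{n+2}$.
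\end{theorem}

Since $\Delta_m$ is nonincreasing in $m$, the two theorems can be inverted as follows.

\begin{corollary}
Let $m(\alpha)$ be the least $m$ with $\Delta_m(\alpha)=0$, and $m(\alpha,\beta)$ the least $m$ with $\Delta_m(\alpha,\beta)=0$. Both are finite for every $\alpha>0$. As $\alpha\to0$, with $\beta>1$ fixed,
$$
m(\alpha)\sim\frac\pi{6\kappa\sqrt\alpha},\qquad m(\alpha,\beta)\sim\frac{\rho_\beta^2}{2\pi^2}\log^2\frac1\alpha .
$$
\end{corollary}

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{quad}]
For $t>0$ let $k_t(x)=t/(t^2+x^2)$. Since $n$ is even, $H_n(\pm it)=i^n\E(t+g)^n$ is real and nonzero. Thus $k_t(x)\big(1-H_n(x)^2/H_n(it)^2\big)$ is a polynomial of degree $2n-2$. It lies below $k_t$ and agrees with it at the nodes, so
\be\label{kt}
\E k_t(X)\geq\E k_t(\hat g_n)\qquad(X\in\M_{2n-2}).
\ee
Put $L(t)=\lfloor t/\pi+1/2\rfloor$. The product formula for $\cosh$ gives
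\be\label{rep}
f_\rho(x)=\frac2\rho\int_0^\infty L(\rho t)\Big(\frac1t-k_t(x)\Big)dt .
\ee
For $\rho=\infty$ the same holds with $t/\pi$ in place of $L(\rho t)/\rho$. Now (i) follows from (\ref{kt}).

Let $e_n(t)=\E k_t(g)-\E k_t(\hat g_n)$. The polynomial $k_t(x)(1-H_n(x)/H_n(it))$ also agrees with $k_t$ at the nodes, so $e_n(t)=\E[k_t(g)H_n(g)]/H_n(it)$. We have $k_t(x)=\int_0^\infty e^{-ts}\cos(sx)\,ds$ and $\E[H_n(g)\cos(sg)]=i^ns^ne^{-s^2/2}$. Therefore
\be\label{en}
e_n(t)=\frac{\int_0^\infty s^ne^{-ts-s^2/2}ds}{\E(t+g)^n}=\sqrt{\frac\pi2}\;e^{t^2/2}\,\frac{\E e^{-tY}}{\E\cosh(tY)},
\ee
where $Y$ is the norm of a standard Gaussian vector in $\R^{n+1}$. The first expression is positive and decreasing in $t$. Keeping the terms of degree $0$ and $4$ in its denominator, we get
\be\label{dom}
e_n(t)\leq\sqrt{\frac\pi2}\;\frac{\E e^{-tY}}{1+n^2t^4/48}.
\ee
By (\ref{rep}),
$$
\delta_n(\rho)=\frac2\rho\int_0^\infty L(\rho t)e_n(t)\,dt,\qquad\delta_n(\infty)=\frac2\pi\int_0^\infty te_n(t)\,dt .
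$$
Since $\int_0^T(L(t)-t/\pi)dt\leq0$ for all $T$ and $e_n$ decreases, $\delta_n(\rho)\leq\delta_n(\infty)$. The function $L(\rho t)$ is at most $2\rho t/\pi$ and vanishes for $t<d:=\pi/(2\rho)$. So (\ref{dom}) gives $\delta_n(\rho)\leq C\rho^2/n^2$.

By Gaussian concentration, $\sqrt n\leq\E Y\leq\sqrt{n+1}$ and $1\leq\E e^{t(Y-\E Y)}\leq e^{t^2/2}$ for real $t$. Hence $e_n(x/\sqrt n)\to\sqrt{2\pi}/(e^{2x}+1)$. Dominated convergence, justified by (\ref{dom}), and the identity $\int_0^\infty x\,dx/(e^{2x}+1)=\pi^2/48$ complete (ii).

The same estimates show that $e_n(t)$ is comparable to $e^{-2t\sqrt n}$ on $[d,4d]$, and is at most $Ct^{-4}e^{-4d\sqrt n}$ for $t>4d$. Integrating gives (iii).
\end{proof}

For the theorems we need a variational upper bound for $A_N^\xi$ (Proposition \ref{reduction}) and the exclusion of partial alignment (Proposition \ref{partial}). We begin with estimates on $Q$.

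Write $\rb=\min(1,\rho)$. Let $B$ be a Brownian motion, and set
$$
u_q=\E[f_\rho'(B_1)\mid B_q],\qquad\varphi_\rho(q)=\E u_q^2 .
$$
Then $\varphi_\rho(q)=\sum_{j\geq1}a_j^2q^j$, where $a_j$ are the coefficients of $\tanh(\rho x)$ in the orthonormal Hermite basis. In particular,
\be\label{philow}
\varphi_\rho'(q)\geq(\E[g\tanh(\rho g)])^2\geq c\rb^2
\ee
with $c>0$ absolute. As $\rho\to\infty$ the coefficients converge in $\ell^2$. So $\varphi_\rho'\to\varphi_\infty'$ locally uniformly on $[0,1)$, where $\varphi_\infty(q)=\frac2\pi\arcsin q$. Also $\varphi_\rho\leq\varphi_\infty$. Indeed, $\varphi_\rho(q)=\E[\tanh(\rho g)\tanh(\rho g')]$ for a Gaussian pair of correlation $q\geq0$, and the product of the signs has nonnegative mean given $|g|$ and $|g'|$. We put
$$
E_*=\int_0^1\sqrt{\varphi_\infty'(q)}\,dq=\kappa/\mu .
$$

In the next lemma, (b) uses the control representation of \cite{AC}. The trial function in (c) is modelled on the minimizer for spherical ground states with full replica symmetry breaking \cite{CS0,JT2}.

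\begin{lemma}\label{trial}
For all $\alpha,\rho>0$, $a\in[0,1)$ and $X\in\M_2$ independent of $g$,
\begin{itemize}
\item[(a)] $Q_\rho(a,X)\leq\E f_\rho(\sqrt aX+\sqrt{1-a}\,g)+\rb\sqrt{\alpha(1-a)}+\frac\alpha{2\rho}\log(1-a)$;
\item[(b)] $Q_\rho\geq\E f_\rho(g)+\sqrt\alpha\int_0^a\sqrt{\varphi_\rho'}+\frac\alpha{2\rho}\log(1-a)$;
\item[(c)] $Q_\rho\leq\mu+E_*\sqrt\alpha+C\alpha^{3/4}$, with $C$ absolute.
\end{itemize}
\end{lemma}

\begin{proof}
By It\^o's formula, for $a\leq b\leq1$,
\be\label{ito}
\Phi_\gamma(a,x)=\E\Phi_\gamma(b,x+B_{b-a})+\frac12\int_a^b\gamma(q)\,\E\Phi_\gamma'(q,x+B_{q-a})^2\,dq .
\ee

(a) Take $\lambda=\min(l,\rho(1-q))$ with $l>0$. Apply (\ref{ito}) with $b=1$ and $x=\sqrt aX$. Since $|\Phi_\gamma'(q,x)|\leq\min(1,\rho|x|)$, the last term has mean at most $\rb^2l/2$. The integral term in $Q$ is at most $\alpha(1-a)/(2l)$. Now optimize over $l$.

(b) Let $Y_q=B_q+\int_0^q\gamma u$. The drift of $\Phi_\gamma(q,Y_q)$ is $\gamma(u\Phi_\gamma'-(\Phi_\gamma')^2/2)\leq\gamma u^2/2$. Hence $\E f_\rho(Y_1)\leq\Phi_\gamma(0,0)+\frac12\int\gamma\varphi_\rho$. By convexity, $\E f_\rho(Y_1)\geq\E f_\rho(g)+\int\gamma\varphi_\rho$. Integrating by parts, we find
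\be\label{control}
\Phi_\gamma(0,0)\geq\E f_\rho(g)+\frac12\int_0^1\lambda\varphi_\rho' .
\ee
Insert this in $Q_\rho(\gamma)$ and discard the nonnegative integrands on $[a,1]$. On $[0,a]$ use $\lambda\varphi_\rho'+\alpha/\lambda\geq2\sqrt{\alpha\varphi_\rho'}$.

(c) The function $\lambda_*=\sqrt{\alpha/\varphi_\infty'}=\sqrt{\pi\alpha/2}\,(1-q^2)^{1/4}$ is concave and decreasing. So $\lambda=\min(\lambda_*,\rho(1-q))$ comes from some $\gamma\in\G_\rho$. Let $\Phi_0(q,x)=\E f_\rho(x+B_{1-q})$. Then $0\leq\Phi_\gamma-\Phi_0\leq\lambda/2$ by (\ref{ito}), and $\Phi_0''\leq(1-q)^{-1/2}$. Bounding the derivative of the convex function $\Phi_\gamma$ by difference quotients, we obtain
$$
|\Phi_\gamma'-\Phi_0'|\leq\inf_{t>0}\Big(\frac\lambda{2t}+\frac t{2\sqrt{1-q}}\Big)=\frac{\sqrt\lambda}{(1-q)^{1/4}}\leq C\sqrt{\frac\alpha\lambda}.
$$
The last step uses $\lambda\leq\lambda_*$. Thus $\E\Phi_\gamma'(q,B_q)^2\leq\varphi_\infty(q)+C\sqrt{\alpha/\lambda(q)}$. Since $\int\gamma\lambda^{-1/2}=2\sqrt{\lambda(0)}\leq C\alpha^{1/4}$, (\ref{ito}) gives
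$$
Q_\rho(\gamma)\leq\mu+\frac12\int_0^1\Big(\lambda_*\varphi_\infty'+\frac\alpha{\lambda_*}\Big)+C\alpha^{3/4}=\mu+E_*\sqrt\alpha+C\alpha^{3/4}.\qedhere
$$
\end{proof}

Next we bound a model with one spherical party and an external field. The formula of \cite[Theorem 1.3]{A+} is stated for fields that are linear combinations of random signs. We need general fields, but only an upper bound. We prove it by Mourrat's contact point method \cite{M}.

\begin{lemma}\label{sphere}
Let $h_i$ be independent copies of a bounded variable $h$, and let $G_i$ be standard Gaussian vectors in $\R^K$, all independent. Let $dw$ be the uniform probability on the unit sphere. Then, for $\rho>0$ and $\gamma\in\G_\rho$,
\begin{align*}
P(\rho,h)&:=\limsup_N\frac1N\E\log\int\prod_{i=1}^N\cosh(h_i+\rho\,G_i\cdot w)\,dw\\
&\leq\rho\,\E\Phi_\gamma(0,h/\rho)+\frac\alpha2\int_0^1\Big(\frac\rho{\lambda(q)}-\frac1{1-q}\Big)dq .
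\end{align*}
\end{lemma}

\begin{proof}
By continuity we may assume that $\gamma/\rho$ is the distribution function of a measure with atoms $0\leq p_0<\dots<p_k<1$ and weights $\omega_j>0$, where $k\geq1$. Put
$$
\zeta_j=\sum_{l<j}\omega_l,\qquad D_j=\lambda(p_j)/\rho,\qquad d_j=1-\sum_{l\geq j}\omega_lp_l .
$$
Then $d_j>\zeta_j$ for $j\leq k$, $d_0=D_0$, and
\be\label{dj}
d_j=D_j+\zeta_jp_j=D_{j-1}+\zeta_jp_{j-1}\qquad(1\leq j\leq k).
\ee

\emph{Interpolation.} Let $(v_\tau)_{\tau\in\mathbb N^k}$ be the Ruelle cascade with parameters $\zeta_1,\dots,\zeta_k$. For two configurations $(\s,w,\tau)$ and $(\s',w',\tau')$, write $R=\s\cdot\s'/N$ and $S=w\cdot w'$. Let $\ell\in\{0,\dots,k\}$ be the length of the common initial segment of $\tau$ and $\tau'$. We introduce independent centered Gaussian fields:
\begin{itemize}
\item $z_i(\tau)$, for $i\leq N$, with covariance $p_\ell$;
\item $z'(\tau)\in\R^K$, with covariance $(y_0+\dots+y_\ell)I$, where $y\in[0,\infty)^{k+1}$;
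\item $W_i(\s,w,\tau)$, whose covariances $\chi_i$ enumerate the functions $((c_1R+c_2S+c_3\ell/k)/3)^p$ with $p\geq1$ an integer and $c_1,c_2,c_3\in[0,1]\cap\mathbb Q$.
\end{itemize}
For $t\in[0,1]$ and $x\in[1,3]^N$ set
\begin{align*}
H&=\sum_i\s_i\big(h_i+\rho\sqrt t\,G_i\cdot w+\rho\sqrt{1-t}\,z_i(\tau)\big)+\sqrt K\,z'(\tau)\cdot w+N^{7/16}\sum_{i\leq N}2^{-i}x_iW_i,\\
F&=\frac1N\E\log\sum_{\tau,\s}2^{-N}v_\tau\int e^H dw+\frac{\rho^2}2(1-t)(1-p_k)-\frac K{2N}\sum_jd_jy_j .
\end{align*}
The fields $W_i$ change $F(t,y,x)$ by $O(N^{-1/8})$. So $F(1,0,x)$ is the pressure to be bounded, up to $o(1)$.

All the fields are sums of independent increments along the tree. We may therefore use three standard facts \cite{Pb,M}. First, the expected logarithm is computed by applying $X\mapsto\zeta_j^{-1}\log\E_je^{\zeta_jX}$ for $j=k,\dots,1$, where $\E_j$ averages level $j$, and then taking the expectation. In particular it is additive over independent parts. Second, $\ell$ has law $\omega$ under the averaged Gibbs measure $\E\langle\cdot\rangle$. Third, the logarithm has variance $O(N)$, locally uniformly in $y$. Indeed, its variance is bounded given the variables at the root, and its conditional mean has variance $O(N)$ by the Poincar\'e and Efron--Stein inequalities.

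Gaussian integration by parts gives
\be\label{derivs}
\partial_tF=\frac{\rho^2}2\E\langle R(p_\ell-S)\rangle,\qquad\partial_{y_j}F=\frac K{2N}\E\langle(p_\ell-S)\mathbf 1_{\ell\geq j}\rangle ,
\ee
and $|\partial_{x_i}F|\leq6\cdot4^{-i}N^{-1/8}$. Bound $z'\cdot w$ by the sum of the norms of the increments of $z'$, and apply Gaussian concentration at each level. This gives
$$
F\leq C+\frac KN\sum_j\Big(\sqrt{y_j}-\frac{d_j-\zeta_j}2\,y_j\Big).
$$
Hence, for fixed $\eps>0$, the function $F-\eps t-\sum_i4^{-i}(x_i-2)^2$ has a maximizer $(t,y,x)$ with $y$ bounded uniformly in $N$. Moreover $|x_i-2|\leq3N^{-1/8}$ there.

\emph{The maximizer has $t=0$ for large $N$.} Fix $i$ and let $V=N^{-9/16}2^{-i}W_i$, so that $\partial_{x_i}F=\E\langle V\rangle$. By maximality, changing $x_i$ by $u$, with $|u|\leq1/2$, changes $F$ by at most $u\,\partial_{x_i}F+u^2$. In particular $N\E\langle(V-\langle V\rangle)^2\rangle=\partial^2_{x_i}F\leq2$. The random logarithm is convex in $x_i$, so difference quotients and the variance bound give
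$$
\E|\langle V\rangle-\E\langle V\rangle|\leq C(u+N^{-1/2}/u)\qquad(0<u\leq1/2).
$$
Taking $u=N^{-1/4}$, we get $\E\langle|V-\E\langle V\rangle|\rangle=O(N^{-1/4})$. Integration by parts in $V$ produces a factor of order $N^{-1/8}$, which is larger. So every subsequential limit in law of the replica arrays $(R,S,\ell/k)$ satisfies the Ghirlanda--Guerra identities
$$
r\,\E[\phi\,\chi_i^{1,r+1}]=\E\phi\;\E\chi_i^{1,2}+\sum_{l=2}^r\E[\phi\,\chi_i^{1,l}],
$$
for all $i$ and all bounded functions $\phi$ of the overlaps of $r$ replicas. By Panchenko's synchronization theorem \cite{P} and Talagrand's positivity principle \cite{Pb}, these identities imply that $R$, $S$ and $\ell/k$ are almost surely nonnegative, nondecreasing functions of their sum.

In such a limit, $r_j=\E[R\mid\ell=j]$ is nonnegative and nondecreasing in $j$, and $R$ and $S$ are nonnegatively correlated given $\ell$. With $r_{-1}=0$ we obtain
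$$
\E[R(p_\ell-S)]\leq\E[r_\ell(p_\ell-S)]=\sum_j(r_j-r_{j-1})\,\E[(p_\ell-S)\mathbf 1_{\ell\geq j}]\leq0 ,
$$
because $\partial_{y_j}F\leq0$ at the maximizer. If $t>0$ along a subsequence, then $\partial_tF\geq\eps$ there, contradicting (\ref{derivs}). Thus $t=0$ for large $N$, and $P(\rho,h)\leq\eps+\limsup_NF(0,y,x)$.

\emph{The value at $t=0$.} Without the $W_i$, the two parties decouple. The spins $\s$, together with the term $\rho^2(1-p_k)/2$, contribute $\rho\,\E\Phi_\gamma(0,h/\rho)$. For the sphere, put $\psi(b)=b-1-\log b$. If $b\geq1$, a centered Gaussian vector with covariance $I/b$ has norm at least $\sqrt K$ with probability $e^{-K\psi(b)/2+o(K)}$. Spherical averages of an exponential increase with the radius, so
$$
\int e^{\sqrt Kz'\cdot w}dw\leq\exp\Big(\frac{|z'|^2}{2b}+\frac K2\psi(b)+o(K)\Big),
$$
locally uniformly in $b$. Choose $b=b_k$, where $b_0=1/D_0\geq1$ and $b_j=b_{j-1}+\zeta_jy_j$. The recursion now consists of Gaussian integrals. It bounds the rest of $F$ by $o(1)$ plus $\alpha/2$ times
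$$
\psi(b_k)+\frac{y_0}{b_0}+\sum_{j=1}^k\frac1{\zeta_j}\log\frac{b_j}{b_{j-1}}-\sum_{j=0}^kd_jy_j .
$$
By (\ref{dj}), $d_jy_j=(b_jD_j-b_{j-1}D_{j-1})/\zeta_j+b_jp_j-b_{j-1}p_{j-1}$ for $j\geq1$. Summing by parts, with $\zeta_{k+1}=1$, the last display equals
$$
\frac{p_0}{D_0}+\sum_{j=1}^k\frac1{\zeta_j}\log\frac{D_{j-1}}{D_j}+\log D_k-\sum_{j=1}^k\Big(\frac1{\zeta_j}-\frac1{\zeta_{j+1}}\Big)\psi(b_jD_j).
$$
The last sum is nonnegative. The other terms add up to the integral in the statement.
\end{proof}

The separation of large and small coordinates in the next proof is the one used in \cite{A+} for $\pm1$ patterns.

\begin{proposition}\label{reduction}
For $\xi\in\M_2$ and $\alpha,\beta>0$,
$$
A^g\leq\liminf_NA_N^\xi\leq\limsup_NA_N^\xi\leq\sup_{\rho,a,X}\{J(\rho)+\rho\,Q_\rho(a,X)\}.
$$
Here $\rho>0$, $a\in[0,1)$, and $X$ ranges over the finite sums $\sum v_j\xi_j$ of independent copies of $\xi$ with $|v|=1$.
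\end{proposition}

\begin{proof}
We first reduce to bounded $\xi$. Put $\|M\|_*=\max_\s|M^T\s|=\max_{|w|=1}\sum_i|M_i\cdot w|$. If $M$ has i.i.d.\ centered entries of variance $s^2$, symmetrization and contraction \cite{LT} give $(\E\|M\|_*^2)^{1/2}\leq(N+4\sqrt{NK})s$. For a coupling of $\xi,\xi'\in\M_2$ we have
$$
|\log Z_N^\xi-\log Z_N^{\xi'}|\leq\frac\beta{2N}\|\Xi-\Xi'\|_*\|\Xi+\Xi'\|_* .
$$
So $|A_N^\xi-A_N^{\xi'}|\leq C\|\xi-\xi'\|_2$, uniformly in $N$. The supremum in the statement is also continuous in $\xi$. Indeed $Q_\rho(a,X)$ changes by at most $\|\xi-\xi'\|_2$, and only bounded $\rho$ matter, since $Q_\rho(a,X)\leq1+\sqrt\alpha$ by Lemma \ref{trial}(a). We may thus assume that $\xi$ is bounded. Constants in this proof may depend on $\xi,\alpha,\beta$.

For $U\subset\R^K$ let $F^\xi(U)=N^{-1}\log\int_U\prod_i\cosh(\Xi_i\cdot z)\,\nu(dz)$. Under the Gibbs measure and given $\s$, the vector $z$ is Gaussian with mean $\beta\Xi^T\s/N$ and covariance $(\beta/N)I$. For bounded or Gaussian entries, $\|\Xi\|_{\rm op}/\sqrt N$ has bounded moments and is at most $C$ with probability tending to one. So the Gibbs weight of a ball $\mathcal B$ of large fixed radius $L$ tends to one in probability. Since $\cosh\geq1$, uniform integrability gives $A_N^\xi=\E F^\xi(\mathcal B)+o(1)$, and likewise for $g$.

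Let $0<\delta<1$. Suppose that $U\subset\mathcal B$, and that $|z_j|\leq\delta$ on $U$ for all $j$ outside a set $I$ of indices. Then the columns outside $I$ can be replaced by Gaussian ones, changing $\E F^\xi(U)$ by at most $C\delta$. To see this, interpolate along $\sqrt t\,\xi+\sqrt{1-t}\,g$ and integrate by parts approximately, as in \cite{CH,G}. The third derivative of $NF$ in the entry $(i,j)$ is at most $6\langle|z_j|^3\rangle$ in absolute value. A bounded change of this entry changes the Gibbs weights by a bounded factor. Hence the total error is at most $C\sup_t\sum_{j\notin I}\E\langle|z_j|^3\rangle\leq CL^2\delta$.

For Gaussian patterns, the averaged Gibbs law of $z$ is rotation invariant. So $U=\mathcal B\cap\{\|z\|_\infty\leq\delta\}$ also has weight tending to one, and
$$
A_N^\xi\geq\E F^\xi(U)\geq\E F^g(U)-C\delta=A^g-C\delta-o(1).
$$
This proves the first inequality.

A point of $\mathcal B$ has at most $k=\lceil L^2/\delta^2\rceil$ coordinates larger than $\delta$ in modulus. So, up to a null set, $\mathcal B$ is covered by polynomially many sets
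$$
U=\{z\in\mathcal B:\ z_I\in T,\ \ s-\delta<|z_{I^c}|\leq s,\ \ \|z_{I^c}\|_\infty\leq\delta\}.
$$
Here $|I|=k$, $s$ is a positive multiple of $\delta$, and $T$ belongs to a fixed finite family of closed cells of diameter $\delta$ in $\R^k$. Each $F^\xi(U)$ is a convex, $L/\sqrt N$-Lipschitz function of $\Xi$. Talagrand's concentration inequality therefore gives $A_N^\xi\leq\max_U\E F^\xi(U)+o(1)$. By symmetry we may fix $I$.

Replace the columns outside $I$ by Gaussian ones, and then keep only the constraints $z_I\in T$ and $s-\delta<|z_{I^c}|\leq s$. In the integrand, replace $z_I$ by the point $u\in T$ of least norm, at a cost $C\delta$. Replace $|z_{I^c}|$ by $s$, which increases the spherical average. The two constraints have $\nu$-measure at most $\exp N(J(s)-|u|^2/2\beta+C\delta+o(1))$. Hence
$$
\limsup_NA_N^\xi\leq\max_{u,s}\Big\{J(s)-\frac{|u|^2}{2\beta}+P\Big(s,\sum_ju_j\xi_j\Big)\Big\}+C\delta .
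$$
Write $\rho^2=s^2+|u|^2$, $a=|u|^2/\rho^2$ and $\sum u_j\xi_j=\rho\sqrt aX$. Then $J(s)-|u|^2/2\beta=J(\rho)+\frac\alpha2\log(1-a)$. Given $\gamma\in\G_\rho$, apply Lemma \ref{sphere} to $\hat\gamma(q)=\sqrt{1-a}\,\gamma(a+(1-a)q)$, which is in $\G_s$. By scaling, $s\Phi_{\hat\gamma}(0,x/s)=\rho\Phi_\gamma(a,x/\rho)$, and the expression in braces is at most $J(\rho)+\rho Q_\rho(a,X;\gamma)$. Take the infimum over $\gamma$, and let $\delta\to0$.
\end{proof}

Gaussian smoothing turns matching moments into exponentially small errors; see for instance \cite{MWY}. We need a version with no assumption on the tails.

\begin{lemma}\label{smooth}
For $0<r<1$ there are $C,c>0$ with the following property. If $m\geq4$, $X\in\M_m$ is independent of $g$, and $|F''|\leq1$, then
$$
|\E F(rX+\sqrt{1-r^2}\,g)-\E F(g)|\leq Ce^{-cm}.
$$
\end{lemma}

\begin{proof}
We may assume that $F(0)=F'(0)=0$ and that $m$ is large. Let $U(x)=\E F(rx+\sqrt{1-r^2}g)$. Then $|U(x)|\leq(1+x^2)/2$ and $U=\sum_ja_jr^jH_j/\sqrt{j!}$, with $\sum a_j^2\leq1$. Let $T$ be the sum over $j\leq m/2$. By moment matching, $\E T(X)=\E F(g)$ and $\E(U-T)(X)^2\leq C$. Cram\'er's inequality $|H_j(x)|\leq2\sqrt{j!}\,e^{x^2/4}$ gives $|U-T|(x)\leq Cr^{m/2}e^{x^2/4}$.

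Take $l=\lfloor\theta m\rfloor$, with $\theta=\min(\frac12,\frac14\log\frac1r)$. On $\{X^2\leq4l\}$ we have $|U-T|(X)\leq Cr^{m/4}$. The complementary event has probability at most $\E g^{2l}/(4l)^l\leq2^{-l}$, and there we use the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}\label{partial}
For every $\eta\in(0,1)$ there are $c>0$ and $m_0$ such that
$$
Q_\rho(a,X)\leq Q_\rho
$$
whenever $m\geq m_0$, $X\in\M_m$, $\alpha\geq e^{-cm}$, $0\leq a\leq1-\eta$ and $\rho>0$.
\end{proposition}

\begin{proof}
Constants in this proof depend only on $\eta$. We may assume $a>0$. Put $\Lambda=1+\sqrt\alpha$ and $b=(1+\eta/4)a$, so that $b\leq1-\eta/2$. Let $\gamma\in\G_\rho$ be any step function with $Q_\rho(\gamma)\leq Q_\rho+1$. By concavity, $\lambda(q)\geq(1-q)\lambda(0)$. We claim that
\be\label{apriori}
\lambda(0)\leq C\Lambda,\qquad\|\Phi_\gamma''(b,\cdot)\|_\infty\leq C\Lambda .
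\ee
The first bound is trivial if $\rho\leq1$. If $\rho\geq1$, then (\ref{philow}), (\ref{control}) and Lemma \ref{trial}(a) give $c\lambda(0)\leq Q_\rho(\gamma)\leq2+\sqrt\alpha$.

It follows that $\gamma\leq4\lambda(0)/\eta\leq C_1\Lambda$ on $[0,1-\eta/4]$. Let $\tau=\min\{\eta/4,(2\pi C_1\Lambda)^{-2}\}$ and $T=b+\tau$. With $P_t$ the heat semigroup, for $q\in[b,T)$,
$$
\Phi_\gamma'(q)=P_{T-q}\Phi_\gamma'(T)+\int_q^T\gamma(s)\,P_{s-q}\big(\Phi_\gamma'\Phi_\gamma''\big)(s)\,ds .
$$
We have $\|(P_tv)'\|_\infty\leq t^{-1/2}\|v\|_\infty$. So the finite quantity $M=\sup_{b\leq q<T}\sqrt{T-q}\,\|\Phi_\gamma''(q)\|_\infty$ satisfies $M\leq1+\pi C_1\Lambda\sqrt\tau M$. Thus $M\leq2$, which proves (\ref{apriori}).

Now use the trial function $\tilde\gamma=\gamma\mathbf 1_{[b,1]}$. On $[a,b]$ its Parisi equation is the heat equation, which smooths the law of $X$. Apply Lemma \ref{smooth} with $r^2=a/b=1/(1+\eta/4)$ to $x\mapsto\Phi_\gamma(b,\sqrt bx)$, whose second derivative is at most $C\Lambda a$. We obtain
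$$
\E\Phi_{\tilde\gamma}(a,\sqrt aX)=\E\Phi_\gamma(b,\sqrt aX+\sqrt{b-a}\,g)\leq\E\Phi_\gamma(b,\sqrt b\,g)+C\Lambda ae^{-c_1m}.
$$
By (\ref{ito}), $\E\Phi_\gamma(b,\sqrt bg)\leq\Phi_\gamma(0,0)$. The other terms of $Q_\rho(a,X;\tilde\gamma)-Q_\rho(\gamma)$ add up to
$$
\frac\alpha2\Big(\frac{b-a}{\lambda(b)}-\int_0^b\frac{dq}{\lambda(q)}\Big)\leq\frac\alpha2\Big(\frac{\eta a/4}{\eta\lambda(0)/2}-\frac a{\lambda(0)}\Big)=-\frac{\alpha a}{4\lambda(0)} .
$$
Therefore
$$
Q_\rho(a,X)\leq Q_\rho(\gamma)+a\Big(C\Lambda e^{-c_1m}-\frac\alpha{C\Lambda}\Big).
$$
The bracket is negative if $\alpha\geq e^{-c_1m/2}$ and $m$ is large. Let $Q_\rho(\gamma)\to Q_\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{quad}(ii), both $\mu\delta_n(\infty)$ and $\mu\delta_{n+2}(\infty)$ are asymptotic to $\pi/(6m)$.

\emph{Upper bound.} Let $V(\rho)\geq0$ be the supremum of $Q_\rho(a,X)-Q_\rho$ over $a\in[0,1)$ and $X\in\M_m$. By Proposition \ref{reduction},
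\be\label{defect}
\beta\Delta_m(\alpha,\beta)\leq\sup_\rho\{J(\rho)+\rho Q_\rho+\rho V(\rho)\}-A^g .
\ee
Subtract (b) from (a) in Lemma \ref{trial}. The logarithms cancel, and Lemma \ref{quad}(i) gives
\be\label{key}
Q_\rho(a,X)-Q_\rho\leq\delta_n(\rho)-\sqrt\alpha\Big(\int_0^a\sqrt{\varphi_\rho'}-\rb\sqrt{1-a}\Big).
\ee
Fix $\eps\in(0,1)$. Choose $\eta$ small and then $\rho_0\geq1$ large, so that for $a\geq1-\eta$ the bracket is at least $c_0\rb$ for all $\rho$, and at least $E_*/(1+\eps)$ for $\rho\geq\rho_0$. Here $c_0\in(0,E_*)$ is absolute. This is possible by (\ref{philow}) and the convergence of $\varphi_\rho'$. Proposition \ref{partial} handles $a\leq1-\eta$. So, for large $m$ and $\alpha\geq e^{-cm}$,
\be\label{V1}
V(\rho)\leq(\delta_n(\rho)-c_0\rb\sqrt\alpha)_+\qquad(\rho>0),
\ee
and $c_0$ may be replaced by $E_*/(1+\eps)$ when $\rho\geq\rho_0$.

We deduce that, for large $m$ and all $\alpha,\rho>0$,
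\be\label{V2}
V(\rho)\leq\rb\,v,\qquad v:=\big((1+\eps)\delta_n(\infty)-E_*\sqrt\alpha\big)_+ .
\ee
Suppose first that $\alpha\geq e^{-cm}$. For $\rho\geq\rho_0$ use $\delta_n(\rho)\leq\delta_n(\infty)$. For $\rho\leq\rho_0$ use (\ref{V1}) and $\delta_n(\rho)\leq C\rho^2/n^2\leq\rb(c_0/E_*)\delta_n(\infty)$. If instead $\alpha<e^{-cm}$, then (\ref{key}) and the same bounds on $\delta_n(\rho)$ give $V(\rho)\leq\rb(\delta_n(\infty)+\sqrt\alpha)\leq\rb v$.

If $v=0$, then $\Delta_m(\alpha)=0$ by (\ref{gauss}) and (\ref{defect}). Otherwise $\sqrt\alpha+v\leq C/m$. In (\ref{defect}) we need only consider those $\rho$ for which the expression in braces is at least $A^g$. For such $\rho$ it exceeds $A^g$ by at most $\rho\rb v$, so it remains to bound $\rho\rb$.

Put $U(s)=J(s)+\E\log\cosh(sg)$. Lemma \ref{trial} at $a=0$ gives
\be\label{U}
U(s)\leq J(s)+sQ_s\leq U(s)+s\sqrt\alpha .
\ee
Hence $U(\theta\rho)\leq A^g\leq U(\rho)+\rho(\sqrt\alpha+v)$ for $0<\theta<1$. Since $U'(s)\leq\mu+\alpha/s-s/\beta$, this implies
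$$
\frac{\theta\rho}\beta\leq\mu+\frac\alpha{\theta\rho}+\frac{\sqrt\alpha+v}{1-\theta}.
$$
Multiply by $\rb$ and take $\theta=1-m^{-1/2}$. We get $\rho\rb/\beta\leq\mu+Cm^{-1/2}$, uniformly in $\beta$. Thus $\Delta_m(\alpha)\leq(\mu+Cm^{-1/2})v$. Since $\mu E_*=\kappa$ and $\eps$ is arbitrary, the upper bound follows.

\emph{Lower bound.} Keep only the first pattern in $Z_N^\xi$, and use $\beta x^2/2\geq\rho x-\rho^2/2\beta$. For all $N$ and $\rho$ this gives
\be\label{one}
A_N^\xi\geq\E\log\cosh(\rho\xi)-\frac{\rho^2}{2\beta}.
\ee
Take $\xi=\hat g_{n+2}$ and $\rho=\beta\E|\xi|$. Then $A_N^\xi\geq\frac\beta2(\mu+\delta_{n+2}(\infty))^2-\log2$. On the other hand, (\ref{gauss}), Lemma \ref{trial}(c) and the bound on $J$ give
$$
A^g\leq\frac\beta2\Big(\mu+E_*\sqrt\alpha+C\alpha^{3/4}+\sqrt{\alpha/\beta}\Big)^2 .
$$
Letting $\beta\to\infty$, we find $\Delta_m(\alpha)\geq\mu\big(\delta_{n+2}(\infty)-E_*\sqrt\alpha-C\alpha^{3/4}\big)_+$. Only the range $\kappa\sqrt\alpha\leq\pi/(6m)$ matters, and there $\alpha^{3/4}=O(m^{-3/2})$.
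\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
Constants may now depend on $\beta$. Let $U_0(\rho)=\E\log\cosh(\rho g)-\rho^2/2\beta$. Then $U_0'(\rho)=\rho(\E\cosh^{-2}(\rho g)-1/\beta)$. So $\rho_\beta$ is the unique maximizer of $U_0$ on $[0,\infty)$, and $U_0''(\rho_\beta)<0$. Also $U_0$ tends to $-\infty$ quadratically. By (\ref{U}) and the bound on $J$,
\be\label{U0}
J(\rho)+\rho Q_\rho\leq U_0(\rho)+2\rho\sqrt\alpha .
\ee
In particular $A^g\leq U_0(\rho_\beta)+C\sqrt\alpha$ for $\alpha\leq1$. For $\xi=\hat g_{n+2}$, (\ref{one}) and Lemma \ref{quad}(iii) give
$$
A_N^\xi\geq U_0(\rho_\beta)+\rho_\beta\delta_{n+2}(\rho_\beta)\geq U_0(\rho_\beta)+c\sqrt{\alpha_m}.
$$
This proves the second assertion.

For the first, suppose that $\alpha\geq\alpha_m$ and $\Delta_m(\alpha,\beta)>0$, with $m$ large. We show that $\alpha\leq C\alpha_m$. Theorem \ref{main} gives $\alpha\leq m^{-2}$, so $A^g\geq U(\rho_\beta)\geq U_0(\rho_\beta)$. By (\ref{defect}) there is $\rho$ with $J(\rho)+\rho Q_\rho+\rho V(\rho)>A^g$, and then $V(\rho)>0$. Since $\alpha_m\geq e^{-cm}$, we may use (\ref{V1}). Together with (\ref{U0}) it gives
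$$
c_0\rb\sqrt\alpha<\delta_n(\rho),\qquad U_0(\rho_\beta)-U_0(\rho)\leq\rho\big(2\sqrt\alpha+\delta_n(\rho)\big).
$$
The last expression is at most $C\rho/m$, so $\rho$ lies in a small fixed neighbourhood of $\rho_\beta$. The first inequality and Lemma \ref{quad}(ii) now give $\sqrt\alpha\leq C\delta_n(\rho)\leq C/m^2$. The second then gives $|\rho-\rho_\beta|\leq C/m$. By Lemma \ref{quad}(iii), $\delta_n(\rho)\leq C\sqrt{\alpha_m}$, and hence $\alpha\leq C\alpha_m$.
\end{proof}

\section{Further Remarks and Open Problems}

For bounded spins, matching more moments improves a finite size error. In the Hopfield model it shrinks the set of loads at which an error of order one can occur. By Proposition \ref{reduction} this error always has the same sign: Gaussian patterns have the least pressure.

Both bounds of Theorem \ref{main} also hold for the ground state energy $\E\max_\s|\Xi^T\s|^2/2N^2$. Indeed, it differs from $A_N^\xi/\beta$ by at most $\beta^{-1}\log2$, and the lower bound was obtained as $\beta\to\infty$. At zero temperature, \cite[Theorem 1.8]{CS} shows that universality fails if $\sup_X\E|X|-\mu>\sqrt\alpha$, with $X$ as in Proposition \ref{reduction}. By Lemma \ref{quad}, within $\M_m$ this criterion reaches the load $(\pi^3/72+o(1))/m^2$, where $\pi^3/72=0.430\ldots$. It falls short of the true threshold because $E_*=0.955\ldots$ is less than one.

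Our theorems are asymptotic in $m$. They do not give the threshold for small $m$, and so do not locate it for $\pm1$ patterns. In Theorem \ref{fixed} the threshold is determined only up to a constant factor. Finally, for even $n$ the law $\hat g_n$ maximizes the one-pattern bound (\ref{one}) over $\M_{2n-1}$ at every temperature. We do not know whether it also maximizes the pressure at every positive load.

\end{document}
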